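\documentclass[a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\stackrel{\text{def}}{=}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Round-off Errors of Explicit Two-Step Wave Schemes:\\
Sharp Worst-Case Growth in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boldo et al.\ proved that the round-off errors of the three-point scheme for
the one-dimensional wave equation grow at most quadratically with the
number~$k$ of time steps, and asked which schemes share this behavior. We
answer for explicit energy-conserving two-step schemes, in the maximum norm
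and in the worst case over bounded local errors. For uniformly elliptic
schemes on a subset of~$\Z^d$, under a strict CFL condition, local errors are
amplified by $O(k^2)$ if $d=1$, by $O(k^2\sqrt{\log k})$ if $d=2$, and by
$O(k^{1+d/2})$ if $d\ge3$, however rough the medium. These rates are optimal.
Within this class, every consistent scheme with constant coefficients has
growth $k^2$ if $d\le2$ and $k^{1+d/2}$ if $d\ge3$. The factor
$\sqrt{\log k}$ occurs for the five-point scheme with a velocity arbitrarily
close to a constant. The original proof rests on the nonnegativity of the
fundamental solution. Among consistent explicit two-step schemes with constant
symmetric coefficients and a stencil not contained in a line, we show that
this holds only for the five-point scheme at the CFL limit, possibly
anisotropic, on a two-dimensional sublattice.

\medskip\noindent\textbf{Key-words:} Acoustic wave equation, Rounding error
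analysis, Heterogeneous medium, Discrete fundamental solution, Askey--Gasper
inequality
\end{abstract}

\section{Introduction}

Wave solvers are used in acoustics, seismology, and electromagnetism. They run
for many time steps, and they round every value at every step. Bounding the
error of one step is a routine task, which tools can perform automatically. The
hard part of a correctness proof is to bound the propagation of these errors.
A naive analysis ignores their cancellations and gives a bound that is
exponential in the number of steps.

Boldo, Cl\'ement, Filli\^atre, Mayero, Melquiond, and Weis~\cite{BCFMMW13} met
this difficulty in their mechanized proof of a C program for the vibrating
string. Following~\cite{Bol09}, they showed that local errors of size~$\delta$
cause a global error of at most $\delta\,(k+1)(k+2)/2$ after~$k$ steps. Their
proof uses the nonnegativity of the discrete fundamental solution, a
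consequence of the Askey--Gasper inequality~\cite{AG76}. It is specific to one
scheme, one dimension, and a constant velocity. They ask under which
conditions such cancellations occur, and they name higher dimensions and
nonuniform velocities as further goals.

\paragraph{Our case study.}

We consider explicit schemes of the form
$p^k=2p^{k-1}-p^{k-2}-Ap^{k-1}+s^k$, where $A$ is self-adjoint. Let
$\Gamma(k)$ be the worst-case ratio between the global error and the local
errors, both in the maximum norm. For uniformly elliptic schemes under a strict
CFL condition, Theorems~\ref{th:upper}, \ref{th:hom}, and~\ref{th:het} give the
following exact orders of growth of~$\Gamma(k)$.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & $d=1$ & $d=2$ & $d\ge3$\\ \hline
Every homogeneous scheme & $k^2$ & $k^2$ & $k^{1+d/2}$\\ \hline
Worst heterogeneous medium & $k^2$ & $k^2\sqrt{\log k}$ & $k^{1+d/2}$\\ \hline
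\end{tabular}
\end{center}
The upper bounds of the second row have explicit constants, and assume no
regularity of the medium or of the Dirichlet boundary. For the standard
$(2d+1)$-point scheme with a source term, the lower bounds are reached by
actual IEEE-754 computations.

Theorem~\ref{th:pos} tells when the original bound holds with its exact
constant. For a homogeneous scheme whose stencil is not contained in a line,
this happens if and only if the scheme is
\begin{equation}\label{e:five}
p_i^k+p_i^{k-2}=a\,(p_{i+v}^{k-1}+p_{i-v}^{k-1})
 +(1-a)\,(p_{i+w}^{k-1}+p_{i-w}^{k-1})+s_i^k
\end{equation}
for some $0<a<1$ and two independent integer vectors $v,w$. The three-point
scheme is the projection $v=1$, $w=0$ of this one. All proofs are
pen-and-paper; none has been machine-checked.

\paragraph{Method and tools.}

The upper bound uses the discrete energy, the finite speed of propagation, and
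the electrical resistance of the grid. For the lower bound in dimension two, we
surround a point with very weak concentric reflectors of about $\log k$
different widths. Each reflector is almost transparent to the waves meant for
the following ones, and all the echoes reach the center together. For the
classification, we show that nonnegativity forbids caustics. The group velocity
is then a covering map, and a topological argument leaves only four points in
the stencil.

\paragraph{State of the art.}

Quadratic growth of round-off errors for second-order ordinary differential
equations is classical~\cite{Hen62}. The bound for the string is presented
again in~\cite{BCFMMW14}, and Croci and Giles~\cite{CG23} treat the heat
equation. The theory of maximum-norm stability~\cite{Tho65,BTW75,RSC17,Bel26}
studies closely related sums, mostly for constant coefficients. It provides the
stationary phase argument that we use for $d\ge3$. Asymptotics and caustics of
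lattice waves are studied in~\cite{Sch98,BG17}.

Passing from an $L^2$ bound to an $L^1$ bound through the finite speed of
propagation is a standard device for spectral multipliers~\cite{CGT82,DOS02}.
Theorem~\ref{th:upper} is a discrete instance of it. Our reflectors borrow two
ideas from layered media: layer stripping~\cite{BB83}, and the fact that a pulse
survives fine layering~\cite{FGPS07}. The nonnegativity of the fundamental
solution of~(\ref{e:five}) is known from domino tilings of the Aztec
diamond~\cite{CEP96}, and a group-theoretic reading of the Askey--Gasper
inequality is due to Koornwinder~\cite{Koo86}. To our knowledge, the lower bound
of Theorem~\ref{th:het} and the necessity in Theorem~\ref{th:pos} are new. They
are the main contributions of this paper.

\paragraph{Outline.}

Section~\ref{sec:schemes} defines the schemes and relates~$\Gamma$ to
floating-point programs. Section~\ref{sec:errors} proves the rates of the
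table. Section~\ref{sec:pos} classifies the schemes with a nonnegative
fundamental solution.

\section{Numerical Schemes for the Wave Equation}\label{sec:schemes}

\subsection{The Continuous Equation}

Let $c(x)>0$ be the propagation velocity and let $m\eqdef c^{-2}$. Writing
$\nabla^2$ for the Laplacian, the acoustic wave equation with source~$F$ is
\begin{equation}\label{e:wave}
m(x)\,\partial_t^2u-\nabla^2u=F.
\end{equation}
We only use it for smooth~$m$, through two standard facts: the energy
inequality, and the propagation of supports at speed at most one in the metric
$\sqrt m\,|dx|$.

\subsection{The Discrete Equations}

Let $I$ be a finite or countable set of nodes with masses $m_i>0$. Let
$\ps qr\eqdef\sum_im_iq_ir_i$ and $\|q\|^2\eqdef\ps qq$. Let $A$ be a real
matrix with finitely many nonzero entries in each row, such that
$m_iA_{ij}=m_jA_{ji}$. The associated \emph{scheme} is
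\begin{equation}\label{e:scheme}
\forall k\ge0,\qquad p^k=2p^{k-1}-p^{k-2}-Ap^{k-1}+s^k,
\end{equation}
with $p^{-1}=p^{-2}=0$. The terms $s^0$ and $s^1$ carry the Cauchy data. For
$0<\xi<1$, the scheme satisfies the CFL($\xi$) condition if, for all finitely
supported~$q$,
\begin{equation}\label{e:cfl}
0\le\ps{Aq}q\le4(1-\xi)^2\|q\|^2.
\end{equation}
It is \emph{(uniformly) elliptic in dimension~$d$} if $I\subset\Z^d$ and there
are an integer $N\ge1$ and constants $M,\kappa>0$ such that
\begin{equation}\label{e:ell}
A_{ij}=0\ \text{ when }|i-j|_1>N,\qquad m_i\le M,\qquad
\ps{Aq}q\ge\kappa\sum_{i\sim j}(q_i-q_j)^2.
\end{equation}
The sum is over the edges of~$\Z^d$, and the finitely supported vector~$q$ is
extended by zero outside~$I$. This extension expresses the Dirichlet boundary
condition.

The main example is the \emph{standard scheme}
\[
(Aq)_i=a_i\sum_{j:\,j\sim i}(q_i-q_j),\qquad
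a_i\eqdef\left(\frac{c(i\Delta x)\,\Delta t}{\Delta x}\right)^2,
\qquad m_i\eqdef\frac1{a_i}.
\]
If $\inf a_i>0$, it is elliptic with $N=\kappa=1$ and $M=1/\inf a_i$. It
satisfies CFL($\xi$) when $d\sup a_i\le(1-\xi)^2$. For $d=1$ and constant~$c$,
it is the three-point scheme of~\cite{BCFMMW13}.

The \emph{fundamental solution} is the sequence of matrices defined by
\[
\lambda^{-1}=0,\qquad\lambda^0=\Id,\qquad
\lambda^{k+1}=(2\,\Id-A)\lambda^k-\lambda^{k-1}.
\]
Thus $\lambda^k=U_k(\Id-A/2)$, where $U_k$ is the Chebyshev polynomial of the
second kind. The solution of~(\ref{e:scheme}) is
$p^k=\sum_{l=0}^k\lambda^ls^{k-l}$.

\subsection{Homogeneous Schemes}\label{sec:homdef}

A scheme is \emph{homogeneous} if $I=\Z^d$, the masses are equal, and
$\Id-A/2$ is the convolution by a finitely supported even sequence $(\mu_j)$
with $\sum\mu_j=1$. The last condition is the only consistency requirement we
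need. The \emph{stencil} is $S\eqdef\{j:\mu_j\ne0\}$ and the \emph{symbol} is
$Q(\theta)\eqdef\sum\mu_j\cos(j\cdot\theta)$. We write $\lambda^k_{i-j}$ for
$\lambda^k_{ij}$. Where $|Q|\le1$, we let $\omega\eqdef\arccos Q$, so that
\begin{equation}\label{e:fourier}
\widehat\lambda^k(\theta)\eqdef\sum_j\lambda_j^ke^{\ii j\cdot\theta}
=U_k(Q(\theta))=\frac{\sin((k+1)\omega(\theta))}{\sin\omega(\theta)},
\qquad\sum_j\lambda^k_j=k+1.
\end{equation}

Suppose that $\Sigma\eqdef\sum\mu_j\,jj^{\mathsf T}$ is positive definite. We
then use \emph{normalized coordinates}, replacing $j$ by $\Sigma^{-1/2}j$ and
$\theta$ by $\Sigma^{1/2}\theta$. The grid becomes another lattice, and
$\Sigma$ becomes~$\Id$. Since $(\arccos x)^2$ is analytic at $x=1$, the
function $\omega^2$ is even and analytic near~$0$, and equals
$|\theta|^2+O(|\theta|^4)$. Hence, near~$0$,
\begin{equation}\label{e:cone}
\partial^\alpha\bigl(\omega(\theta)-|\theta|\bigr)=O(|\theta|^{3-|\alpha|}).
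\end{equation}
Moreover, for a unit vector~$\nu$ and small $t\ge0$, $\omega(t\nu)$ is a smooth
function of $(t,\nu)$, equal to $t+O(t^3)$.

\subsection{Program}\label{sec:program}

Let $\underline p^k$ be the values computed by a program. They
satisfy~(\ref{e:scheme}) with $s^k+\delta^k$ in place of~$s^k$, which defines
the \emph{local errors}~$\delta^k$. By linearity,
$\underline p^k-p^k=\sum_{l=0}^k\lambda^l\delta^{k-l}$. So the best constant in
\begin{equation}\label{e:gamma}
|\underline p^k_i-p^k_i|\le\Gamma_i(k)\,\sup_{l\le k,\;j}|\delta^l_j|
\qquad\text{is}\qquad
\Gamma_i(k)\eqdef\sum_{l=0}^k\sum_j|\lambda^l_{ij}|.
\end{equation}
We let $\Gamma(k)\eqdef\sup_i\Gamma_i(k)$. This function is nondecreasing and
at least~$1$.

An upper bound on~$\Gamma$ is used as in~\cite{BCFMMW13}. Suppose that the exact
discrete solution stays in $[-1,1]$, and that the local error of a step is at
most~$\delta$ as long as the earlier computed values lie in $[-2,2]$. By
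induction, the global error is at most $\delta\,\Gamma(k)$ whenever
$\delta\,\Gamma(k)\le1$.

Conversely, $\Gamma$ is reached by actual computations. Consider the standard
scheme on~$\Z^d$, in binary64 arithmetic with rounding to nearest even,
implemented as
\begin{verbatim}
    p[i][k] = 2.*p[i][k-1] - p[i][k-2] + a[i]*dp + s[i][k];
\end{verbatim}
where \texttt{dp} is the sum of the differences \texttt{p[j][k-1] - p[i][k-1]}
over the neighbors~$j$ of~$i$. Take $p^0=p^1=1$ and $s^l_j=\pm2^{-54}$ for
$l\ge2$. Since $1\pm2^{-54}$ is rounded to~$1$, all the computed values
equal~$1$. So $\delta^l=-s^l$ for $l\ge2$. For suitable signs, the error at
node~$i$ and step~$k$ is exactly $2^{-54}\,\Gamma_i(k-2)$. Only finitely many
nodes influence this value, so the same happens on a large enough finite grid.

\section{Bounding Errors}\label{sec:errors}

We first prove an upper bound valid in every medium. We then find the exact
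rate of homogeneous schemes. Finally, we build the two-dimensional medium that
reaches the upper bound.

\subsection{Arbitrary Media}

We need two lemmas. The first one is the usual energy estimate.

\begin{lemma}\label{l:energy}
Under CFL($\xi$), for all finitely supported~$y$ and all $k\ge0$,
\[
\ps{A\lambda^ky}{\lambda^ky}\le\frac{\|y\|^2}{2\xi-\xi^2}.
\]
\end{lemma}

\begin{proof}
Let $y^k\eqdef\lambda^ky$ and
$E^k\eqdef\|y^{k+1}-y^k\|^2+\ps{Ay^k}{y^{k+1}}$. The inner product of
$y^{k+1}-2y^k+y^{k-1}+Ay^k=0$ with $y^{k+1}-y^{k-1}$ gives $E^k=E^{k-1}$. So
$E^k=E^{-1}=\|y\|^2$. On the other hand,
\[
E^k=\|y^{k+1}-y^k+\tfrac12Ay^k\|^2+\ps{Ay^k}{y^k}-\tfrac14\|Ay^k\|^2.
\]
By~(\ref{e:cfl}) and the Cauchy--Schwarz inequality for the form
$\ps{A\cdot}\cdot$, we have $\|Aq\|^2\le4(1-\xi)^2\ps{Aq}q$. Hence
$E^k\ge(2\xi-\xi^2)\ps{Ay^k}{y^k}$.
\end{proof}

The second one bounds the resistance of the grid. Its proof is taken
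from~\cite{LP10}. Let $g_1(L)\eqdef L$, $g_2(L)\eqdef1+\log L$, and
$g_d(L)\eqdef2$ for $d\ge3$.

\begin{lemma}\label{l:res}
Let $L\ge1$ be an integer. If $q:\Z^d\to\R$ vanishes for $|j|_1\ge L$, then
$q_0^2\le g_d(L)\sum_{i\sim j}(q_i-q_j)^2$.
\end{lemma}

\begin{proof}
Consider a random path $X_0=0,X_1,\dots,X_L$. From $X_n=x$, it increases the
$l$-th coordinate by one with probability $(x_l+1)/(n+d)$. By induction, $X_n$
is uniform on the $N_n\eqdef\binom{n+d-1}{d-1}$ points of~$\mathbb N^d$ with
$|x|_1=n$. Let $\pi_{ij}$ be the probability that the path uses the
edge~$ij$. Between levels $n$ and $n+1$, these probabilities have sum~$1$ and
are at most $1/N_n$. Thus $\sum\pi_{ij}^2\le\sum_{n<L}1/N_n\le g_d(L)$. Since
$|q_0|\le\sum\pi_{ij}|q_i-q_j|$, the Cauchy--Schwarz inequality concludes.
\end{proof}

Let $B_i(k)$ be the ball of center~$i$ and radius~$k$ in the graph of the
nonzero entries of~$A$, and let $V_i(k)$ be its mass. Let
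$R_i(k)\in[0,+\infty]$ be the least constant such that
$q_i^2\le R_i(k)\ps{Aq}q$ for all~$q$ supported in~$B_i(k)$. For the standard
scheme, this is the effective resistance between~$i$ and the outside of the
ball.

\begin{theorem}\label{th:upper}
For every scheme satisfying CFL($\xi$),
\[
\Gamma_i(k)\le(k+1)\sqrt{\frac{V_i(k)\,R_i(2k)}{2\xi-\xi^2}}.
\]
If the scheme is also elliptic in dimension~$d$, then, with $L\eqdef2Nk+1$,
\[
\Gamma(k)\le(k+1)\sqrt{\frac{M\,L^d\,g_d(L)}{\kappa\,(2\xi-\xi^2)}}.
\]
\end{theorem}

\begin{proof}
Fix $l\le k$ and let $y_j\eqdef\lambda^l_{ij}/m_j$. Then $y$ is supported in
$B_i(k)$, $\lambda^ly$ is supported in $B_i(2k)$, and
$(\lambda^ly)_i=\|y\|^2$. By Lemma~\ref{l:energy},
\[
\|y\|^4\le R_i(2k)\,\ps{A\lambda^ly}{\lambda^ly}
\le R_i(2k)\,\frac{\|y\|^2}{2\xi-\xi^2}.
\]
Moreover, $\sum_j|\lambda^l_{ij}|=\sum_jm_j|y_j|\le\sqrt{V_i(k)}\,\|y\|$.
Summing over~$l$ gives the first bound. In the elliptic case,
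$V_i(k)\le ML^d$, and $R_i(2k)\le g_d(L)/\kappa$ by Lemma~\ref{l:res}.
\end{proof}

In dimension one, quadratic growth therefore depends neither on nonnegativity
nor on a constant velocity. The first bound also applies to unstructured meshes
and to vector unknowns.

\subsection{Homogeneous Media}

We write $f\asymp g$ when $f/g$ lies between two positive constants for
$k\ge1$.

\begin{theorem}\label{th:hom}
For every homogeneous elliptic scheme satisfying CFL($\xi$), we have
$\Gamma(k)\asymp k^2$ if $d\le2$, and $\Gamma(k)\asymp k^{1+d/2}$ if $d\ge3$.
\end{theorem}

\begin{proof}
By~(\ref{e:ell}), $\Sigma$ is positive definite and $Q<1$ on the torus, except
at~$0$. By~(\ref{e:cfl}), $Q>-1$. We use normalized coordinates and let
$n\eqdef k+1$. Equation~(\ref{e:fourier}) gives $\Gamma(k)\ge k^2/2$. In view of
Theorem~\ref{th:upper}, it remains to prove the following two estimates for
large~$n$.

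\emph{If $d=2$, then $\sum_j|\lambda^k_j|=O(n)$.} The support of~$\lambda^k$ lies
in a disk $|j|\le Cn$. We split $\widehat\lambda^k$ by a smooth dyadic partition
of unity, and we sum the moduli of the Fourier coefficients of each piece over
this disk. Fix a small $\rho_0>0$. The piece where $|\theta|\lesssim1/n$ and the
piece where $|\theta|\gtrsim\rho_0$ have $L^2$ norm $O(1)$, so they contribute
$O(n)$. Each other piece is a combination of the two functions
\[
f=\chi(\theta/\rho)\,e^{\pm\ii n\omega}/\sin\omega,
\]
where $\chi$ is a fixed bump on $\frac12\le|\theta|\le2$ and
$\rho\in[1/n,\rho_0]$ is dyadic. By~(\ref{e:cone}),
$|\nabla\omega|^2=1+O(\rho^2)$ and $\nabla^2\omega=O(1/\rho)$ on the support
of~$f$. Hence $\|f\|_2=O(1)$ and $\|(\nabla^2+n^2)f\|_2=O(h)$, with
$h\eqdef n^2\rho^2+n/\rho$. By Parseval's identity,
\[
\sum_j|f_j|^2\left(1+\frac{(n^2-|j|^2)^2}{h^2}\right)=O(1).
\]
The disk contains $O(h+n)=O(h)$ lattice points for which $|j|^2$ lies in a given
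interval of length~$h$. So the Cauchy--Schwarz inequality bounds the
contribution of~$f$ by $O(\sqrt h)=O(n\rho+\sqrt{n/\rho})$. The sum over~$\rho$
is $O(n)$.

\emph{If $d\ge3$, then $\sum_j|\lambda_j^k|\ge c\,n^{d/2}$ for some $c>0$.} We
first show that the Hessian matrix~$H$ of~$\omega$ is invertible somewhere.
Suppose not. By~(\ref{e:cone}), near a small $\theta\ne0$, its kernel is spanned
by a smooth unit vector field~$\nu$ close to $\theta/|\theta|$, and
$\nu\cdot\nabla\omega\ne0$.

The integral curves of~$\nu$ are straight, by a classical argument~\cite{HN59}.
Differentiating $H\nu=0$ in a direction~$x$ gives
$\omega'''(x,\nu,\cdot)+H\partial_x\nu=0$. The product with~$\nu$ gives
$\omega'''(x,\nu,\nu)=0$ for all~$x$. The choice $x=\nu$ then gives
$H\partial_\nu\nu=0$, so $\partial_\nu\nu=0$ because $|\nu|=1$. Along such a
line, $\omega$ is affine. Hence
\[
Q(\theta+t\nu)=\cos\bigl(\omega(\theta)+t\,\nu\cdot\nabla\omega(\theta)\bigr)
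\]
for small~$t$, and for all~$t$ by analyticity. This contradicts $Q>-1$.

Now let $\chi\ge0$ be a nonzero bump with small support, around a point
where~$H$ is invertible. By stationary phase~\cite[Section~7.7]{Hor83},
$\int\chi\sin\omega\;e^{\ii(j\cdot\theta-n\omega)}d\theta=O(n^{-d/2})$ uniformly
in~$j$. Multiplying by~$\lambda^k_j$ and summing, we get
\[
\left|\int\chi\,\frac{1-e^{-2\ii n\omega}}{2\ii}\,d\theta\right|
\le C\,n^{-d/2}\sum_j|\lambda_j^k|.
\]
The left-hand side tends to $\frac12\int\chi>0$.
\end{proof}

\subsection{Heterogeneous Media in Dimension Two}

A factor $\sqrt{\log k}$ separates Theorems~\ref{th:upper} and~\ref{th:hom} when
$d=2$. To show that it is needed, we work with Equation~(\ref{e:wave})
on~$\R^2$, with radial data and $r\eqdef|x|$. All solutions vanish for
$t\le-5$. We look for a bounded source that makes $u$ large at $x=0$, $t=0$.

\subsubsection{Reflectors and Sources}

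In this section, $\widehat f(z)\eqdef\int_\R f(t)e^{-zt}dt$. We fix two nonzero
real functions $b\in C_c^\infty(]0,\frac12[)$ and $\chi\in C_c^\infty(]1,2[)$,
with $|b|\le1$, $\int b=0$, and $0\le\chi\le1$. The function
$\psi(y)\eqdef\frac12e^{2y}b(-y/2)$ is supported in $]-1,0[$, is bounded
by~$\frac12$, and satisfies
\begin{equation}\label{e:psi}
\widehat\psi(\zeta)=\widehat b(4-2\zeta)=\overline{\widehat b(2\zeta)}
\qquad\text{when }\re\zeta=1.
\end{equation}
Until Theorem~\ref{th:het}, constants depend only on $b$ and~$\chi$. Let
$\eps\in\,]0,\frac12[$ be small; its value is fixed in Lemma~\ref{l:echo}. Let
$J$ be a power of two such that $2^{-J}\le\eps^2$.

We cut $[2,3]$ into $J$ zones of length $1/J$, numbered $j=1,\dots,J$ from left
to right. We cut zone~$j$ into cells of width $2^{j-2J}$. Let
$[r_n,r_n+\ell_n]$ be the cells, again from left to right. The widths~$\ell_n$
are nondecreasing, at most~$\eps^2$, and their sum is~$1$. Each cell has a
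reflector and a source:
\[
W_n(r)\eqdef\rho_n\,b\!\left(\frac{r-r_n}{\ell_n}\right),\qquad
\rho_n\eqdef\eps\sqrt{J\ell_n},\qquad
F_n(r,t)\eqdef\chi(r)\,\psi\!\left(\frac{t-r+2r_n}{\ell_n}\right).
\]
The source $F_n$ emits an outgoing pulse whose echo on~$W_n$ reaches the origin
at about time~$0$. On its support, $2r_n<r-t<2r_n+\ell_n$. So the supports of
the~$F_n$ are disjoint, and they lie in $-5<t<-2$.

A \emph{medium of depth~$n$} is a function $m=1+W$ with
$W=\sum_{n'\le n}\pm W_{n'}$. Each reflector has mean zero, and zone~$j$
contributes at most $\eps^22^{j-2J}$ to $\int W^2dr$. So, with
$\ell\eqdef\ell_n$,
\begin{equation}\label{e:W}
|W|\le\eps\sqrt{J2^{-J}}\le\eps,\qquad
\left|\int_0^rW\right|\le\eps\ell,\qquad
\int_0^\infty W^2\,dr\le2\eps^2\ell.
\end{equation}
Since $\sqrt{1+W}\ge1+W/2-W^2/2$, the travel time
$\tau(r)\eqdef\int_0^r\sqrt m$ satisfies
\begin{equation}\label{e:tau}
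\tau(r)\ge r-\eps^2\ell\qquad\text{for }r=r_n\text{ and }r=r_n+\ell.
\end{equation}

\subsubsection{Transmission of a Pulse}

We fix a medium of depth~$n$, and we let $z\eqdef\zeta/\ell$ with $\re\zeta=1$.
We use the modified Bessel functions $I_0$, $I_1=I_0'$, and $K_0$. Recall
that $K_0$ and $K_0'$ decay exponentially along rays of the open right
half-plane, and that~\cite[10.28.2 and 10.40.5]{DLMF}
\begin{equation}\label{e:bessel}
y\,(K_0I_0'-K_0'I_0)(y)=1,\qquad
I_0(y),\ I_1(y)=\frac{e^y}{\sqrt{2\pi y}}
\left(1+O\Bigl(\frac1{\re y}\Bigr)\right)\quad\text{for }\re y\ge1.
\end{equation}

Let $G$ be a nonzero solution of $(rG')'=z^2m\,rG$ that is proportional to
$K_0(zr)$ for $r\ge3$. Its flux $\Phi\eqdef-\re(rG'\overline G/z)$ tends to zero
at infinity, and
\begin{equation}\label{e:flux}
\Phi'=-\frac r\ell\left(m|G|^2+|G'/z|^2\right)\le-\frac{2\sqrt m}\ell\,\Phi.
\end{equation}
The equality shows that $\Phi$ is decreasing, hence positive. So $G$ is not
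proportional to $I_0(zr)$ near~$0$, as this would give $\Phi(0^+)=0$. We may
thus normalize~$G$ by
\[
G(r)=K_0(zr)+R(z)\,I_0(zr)\qquad\text{for }r\le2.
\]
Let $u$ solve~(\ref{e:wave}) with a smooth, radial, compactly supported source.
Its transform in time solves $(z^2m-\nabla^2)\widehat u=\widehat F$. As
$rG'\to-1$ when $r\to0$, Green's formula gives
$\widehat u(0,z)=\int_0^\infty G\widehat F\,r\,dr$. By Laplace inversion,
\begin{equation}\label{e:inv}
u(0,0)=\frac1{2\pi\ii}\int_{\re z=1/\ell}\int_0^\infty
G(r)\,\widehat F(r,z)\,r\,dr\,dz.
\end{equation}

The next lemma says that a pulse of width~$\ell$ reaches cell~$n$ almost
unchanged. Let $P(r)\eqdef\sqrt{2zr/\pi}\;e^{zr}G(r)$.

\begin{lemma}\label{l:trans}
For $\eps$ small enough, and for all $\zeta$ with $\re\zeta=1$,
\[
\frac1\ell\int_{r_n}^{r_n+\ell}|P|^2\,dr\le C.
\]
If moreover $\eps|\zeta|^2\le1$, then $|P(r)-1|\le C\eps|\zeta|^2$ for all
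$r\ge1$.
\end{lemma}

\begin{proof}
We split $G$ into its outgoing and incoming parts,
$\alpha\eqdef\frac{\sqrt r}2(G-G'/z)$ and
$\beta\eqdef\frac{\sqrt r}2(G+G'/z)$. Then $|\alpha|^2-|\beta|^2=\Phi>0$, so
$\gamma\eqdef\beta/\alpha$ satisfies $|\gamma|<1$. The equation for~$G$ gives
\begin{align}
\alpha'/\alpha&=-z-\frac{zW}2(1+\gamma)+\frac\gamma{2r},\label{e:alpha}\\
\gamma'&=2z\gamma+f,\qquad
f\eqdef\frac{zW}2(1+\gamma)^2+\frac{1-\gamma^2}{2r}.\label{e:ricc}
\end{align}
At $r=1$, the Wronskian of $G$ and $I_0(zr)$ yields
$z\alpha\,[I_1(z)+I_0(z)+\gamma\,(I_1(z)-I_0(z))]=1$. By~(\ref{e:bessel}),
\begin{equation}\label{e:alpha1}
\alpha(1)=\sqrt{\pi/(2z)}\;e^{-z}\,(1+O(\ell)).
\end{equation}
From~(\ref{e:flux}), (\ref{e:tau}), and~(\ref{e:alpha1}), we get
\[
\frac1\ell\int_{r_n}^\infty m|G|^2\,r\,dr\le\Phi(r_n)
\le|\alpha(1)|^2e^{-2(\tau(r_n)-1)/\ell}\le\frac C{|z|}\,e^{-2r_n/\ell}.
\]
This proves the first claim.

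Since $\gamma$ is bounded, (\ref{e:ricc}) gives
$\gamma(r)=-\int_r^\infty e^{-2z(r'-r)}f(r')\,dr'$. Here
$|f|\le2|z||W|+1/r$, and the kernel has $L^1$ norm~$\ell/2$. By Young's
inequality, (\ref{e:W}), and $\ell\le\eps^2$, we have on $[1,+\infty[$
\[
\|\gamma\|_\infty\le2\eps|\zeta|,\qquad
\|\gamma\|_2\le|\zeta|\,\|W\|_2+\ell/2\le2\eps|\zeta|\sqrt\ell.
\]
Integrating~(\ref{e:alpha}) gives $\alpha(r)e^{zr}=\alpha(1)e^ze^{E(r)}$, with
\[
|E(r)|\le\frac{|z|}2\left|\int_1^rW\right|
+\frac{|z|}2\|W\|_2\|\gamma\|_2+\frac12\|\gamma\|_2\le3\eps|\zeta|^2.
\]
Finally, $P=(1+O(\ell))(1+\gamma)e^E$ by~(\ref{e:alpha1}). The second claim
follows.
\end{proof}

\subsubsection{Accumulation of Echoes}

\begin{lemma}\label{l:echo}
One can fix $\eps$ and $c_0>0$, independent of $J$ and~$n$, with the following
property. Let $m^+$ and $m^-$ be two media of depth~$n$ that differ only by the
sign of~$W_n$. Let $u^\pm$ be the corresponding solutions with source~$F_n$. Then
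\[
|u^+(0,0)-u^-(0,0)|\ge2c_0\,\rho_n\sqrt{\ell_n}.
\]
\end{lemma}

\begin{proof}
The function $r\,((G^+)'G^--G^+(G^-)')$ equals $R^+-R^-$ for $r\le2$ and
vanishes for $r\ge3$. Its derivative is $2z^2W_nG^+G^-r$. Therefore
\[
(R^+-R^-)\,e^{2zr_n}=-\pi\rho_n\,\zeta\,B(\zeta),\qquad
B(\zeta)\eqdef\int_0^1b(y)\,e^{-2\zeta y}\,(P^+P^-)(r_n+\ell y)\,dy.
\]
We have $|B(\zeta)-\widehat b(2\zeta)|\le C\eps|\zeta|^2$ on the whole line
$\re\zeta=1$. This follows from the second claim of Lemma~\ref{l:trans} when
$\eps|\zeta|^2\le1$, and from the first one otherwise.

On the support of~$\chi$, $G^+-G^-=(R^+-R^-)I_0(zr)$. We also have
$\widehat F_n=\ell\,\chi(r)\,\widehat\psi(\zeta)\,e^{2zr_n-zr}$ and,
by~(\ref{e:bessel}),
\[
\int\chi(r)\,I_0(zr)\,e^{-zr}\,r\,dr
=\sqrt{\frac\ell{2\pi\zeta}}\,\bigl(c_\chi+O(\ell)\bigr),
\qquad c_\chi\eqdef\int\chi(r)\sqrt r\,dr>0.
\]
We insert these expressions in~(\ref{e:inv}), with $\zeta=1+\ii\eta$. Using
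(\ref{e:psi}) and the rapid decay of~$\widehat\psi$ on this line, we obtain
\[
u^+(0,0)-u^-(0,0)=-\frac{c_\chi\,\rho_n\sqrt\ell}{2\sqrt{2\pi}}
\left(\int_\R\sqrt\zeta\;|\widehat b(2\zeta)|^2\,d\eta+O(\eps)\right).
\]
The integral depends only on~$b$. It is nonzero, since $\re\sqrt\zeta\ge1$. It
suffices to take $\eps$ small enough.
\end{proof}

\begin{lemma}\label{l:sum}
There are signs such that the solution of~(\ref{e:wave}) with
$m=1+\sum_n\pm W_n$ and $F=\sum_n\pm F_n$ satisfies
$u(0,0)\ge c_0\,\eps\sqrt J$.
\end{lemma}

\begin{proof}
Let $u_n$ be the solution with source~$F_n$. We claim that $u_n(0,0)$ does not
depend on the medium beyond $r_n+\ell_n$. Let $\tau_*\eqdef\tau(r_n+\ell_n)$. The
source $F_n$ vanishes for $t\le\tau(r)-2r_n-\ell_n$, hence so does~$u_n$. A change
of the medium in $r\ge r_n+\ell_n$ therefore acts as an additional source, located
in this region, at times $t\ge\tau_*-2r_n-\ell_n$. It cannot affect the origin
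before time $2\tau_*-2r_n-\ell_n$. By~(\ref{e:tau}), this time is at least
$(1-2\eps^2)\ell_n>0$.

We now choose the signs of the reflectors from left to right. By
Lemma~\ref{l:echo}, one of the two signs of~$W_n$ gives
\[
|u_n(0,0)|\ge c_0\,\rho_n\sqrt{\ell_n}=c_0\,\eps\sqrt J\,\ell_n.
\]
By the claim, the later reflectors do not change this value. We give to~$F_n$
the sign of $u_n(0,0)$, and we use $\sum\ell_n=1$.
\end{proof}

Note that $|F|\le\frac12$. Moreover, as $J\to\infty$, $m$ tends to~$1$ in every
H\"older norm of exponent less than~$\frac12$. For $m=1$, on the contrary, the
fundamental solution is nonnegative and $|u(0,0)|\le\frac{25}2\sup|F|$.

\subsubsection{Lower Bound on the Global Round-off Error}

\begin{theorem}\label{th:het}
Let $0<a<\frac12$ and $\eta>0$. There are a standard scheme on~$\Z^2$, with
$|a_i-a|\le\eta$ for all~$i$, and a constant $c_1>0$ such that
\[
\forall k\ge2,\qquad\Gamma(k)\ge c_1\,k^2\sqrt{\log k}.
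\]
\end{theorem}

\begin{proof}
Let $K$ be a large integer, and let $J$ be the largest power of two such that
$2^{7J}\le K$. Then $J>\frac1{14}\log_2K$. We take $m$, $F$, and~$u$ from
Lemma~\ref{l:sum}, and we let $\Lambda\eqdef4^J$.

The derivatives of order~$l$ of $m$ and~$F$ are $O(\Lambda^l)$, and
$\frac12\le m\le\frac32$. The energy inequality applied to $\partial_t^lu$ gives
$\|\partial_t^lu\|_{H^1}=O(\Lambda^l)$ for $t\le0$. The identity
$\nabla^2\partial_t^lu=m\,\partial_t^{l+2}u-\partial_t^lF$ then gives
$\|\partial_t^lu\|_{H^q}=O(\Lambda^{l+q})$, by induction on~$q$. Since
$H^2(\R^2)\subset L^\infty$, the fourth derivatives of~$u$ are $O(\Lambda^6)$.

Let $\Delta t\eqdef5/K$, $\Delta x\eqdef\Delta t/\sqrt a$, and
$a_i\eqdef a/m(i\Delta x)$. By~(\ref{e:W}), $|a_i-a|\le\eta$ for large~$K$. The
samples $p^l_i\eqdef u(i\Delta x,-5+l\Delta t)$ solve~(\ref{e:scheme}) for some
right-hand side~$s$. By Taylor's formula, for $l\le K$,
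\[
|s_i^l|\le\Delta t^2\sup|F/m|+O(\Delta t^4\Lambda^6).
\]
This is at most $2\Delta t^2$ for large~$K$, because
$\Delta t^2\Lambda^6\le25\cdot4^{-J}$. Hence
\[
c_0\,\eps\sqrt J\le p_0^K\le2\Delta t^2\,\Gamma_0(K),
\]
so $\Gamma_0(K)\ge cK^2\sqrt{\log K}$ with $c>0$ independent of~$K$.

The number $\Gamma_0(K)$ depends only on the $a_i$ with $|i|_1\le K$. For all
large powers of two~$K$, we place disjoint translates of these patches in~$\Z^2$,
and we let $a_i\eqdef a$ elsewhere. The result follows, since $\Gamma$ is
nondecreasing and at least~$1$.
\end{proof}

For small~$\eta$, this scheme is elliptic and satisfies CFL($\xi$) for
some~$\xi$. So the rate of Theorem~\ref{th:upper} is optimal in every dimension.

\section{Nonnegativity of the Fundamental Solution}\label{sec:pos}

In this section the scheme is homogeneous. We assume neither ellipticity nor a
CFL condition. By~(\ref{e:fourier}), $\Gamma(k)\ge(k+1)(k+2)/2$, with equality
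for all~$k$ if and only if all the $\lambda^k_j$ are nonnegative. We determine
when this happens.

\subsection{A Sum of Squares}

The first lemma is essentially known (see the introduction). We include a short
proof.

\begin{lemma}\label{l:sos}
Let $v,w\in\Z^d$ and $0\le a\le1$. If
$Q(\theta)=a\cos(v\cdot\theta)+(1-a)\cos(w\cdot\theta)$, then $\lambda^k_j\ge0$
for all $j$ and~$k$.
\end{lemma}

\begin{proof}
Let $\mathcal D(x)\eqdef\operatorname{diag}(e^{\ii x},e^{-\ii x})$, and let
$\mathcal R$ be a plane rotation with cosine~$\sqrt a$. Take
$x=(v+w)\cdot\theta/2$ and $y=(v-w)\cdot\theta/2$. The matrix
$\mathcal D(x)\mathcal R\mathcal D(y)\mathcal R^{-1}$ has determinant~$1$ and
trace $2Q(\theta)$, so its eigenvalues are $e^{\pm\ii\omega}$. Its action on the
homogeneous polynomials of degree~$k$ in two variables thus has trace
$\sum_{l=0}^ke^{\ii(k-2l)\omega}=U_k(Q(\theta))$.

In the basis $\binom kl^{1/2}X^{k-l}Y^l$, the matrix $\mathcal D(x)$ acts
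diagonally with entries $e^{\ii(k-2l)x}$, and $\mathcal R$ acts by a real
orthogonal matrix~$\Omega$. Computing the trace in this basis gives
\[
\widehat\lambda^k(\theta)=\sum_{l,l'=0}^k\Omega_{ll'}^2\;
e^{\ii((k-l-l')v+(l'-l)w)\cdot\theta}.\qedhere
\]
\end{proof}

For $d=1$, $v=1$, and $w=0$, this is Lemma~2 of~\cite{BCFMMW13}, which is left as
an axiom in the Coq development of that paper.

\subsection{Absence of Caustics}

Now let $d=2$. Suppose that all the $\lambda^k_j$ are nonnegative and that $S$
spans~$\R^2$. Then $\mu=\lambda^1/2$ is a probability measure. So $|Q|\le1$ and
$\Sigma$ is positive definite. We use normalized coordinates.

The idea of the next lemma is that the oscillations of a nonnegative function
cannot exceed its local mean, whereas they would do so at a caustic.

\begin{lemma}\label{l:caustic}
Under these assumptions, if $|Q(\theta_0)|<1$ and $|\nabla\omega(\theta_0)|<1$,
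then the Hessian matrix~$H$ of~$\omega$ at~$\theta_0$ is invertible.
\end{lemma}

\begin{proof}
Let $g\eqdef\nabla\omega(\theta_0)$ and $\omega_0\eqdef\omega(\theta_0)$. Let
$\phi$ be the convolution square of an even nonnegative function of
$C_c^\infty(\R^2)$ with integral~$1$. Then
$\Psi(x)\eqdef\int\phi(\eta)e^{\ii x\cdot\eta}d\eta$ is nonnegative. For a fixed
symmetric positive definite matrix~$T$, let
\[
\sigma_n(\theta)\eqdef\sum_j\lambda_j^{n-1}e^{\ii j\cdot\theta}\,
\Psi\!\left(\frac{T(j-ng)}{\sqrt n}\right)
=\int\phi(\eta)\,\widehat\lambda^{n-1}\!\left(\theta+\frac{T\eta}{\sqrt n}\right)
e^{-\ii\sqrt n\,g\cdot T\eta}\,d\eta.
\]
Nonnegativity gives $|\sigma_n(\theta_0)|\le\sigma_n(0)$. We evaluate both sides
as $n\to\infty$.

On the support of~$\phi$,
\[
n\,\omega(\theta_0+T\eta/\sqrt n)
=n\omega_0+\sqrt n\,g\cdot T\eta+\tfrac12\,\eta\cdot THT\eta+O(n^{-1/2}).
\]
Let $Z\eqdef\int\phi(\eta)\,e^{\frac\ii2\eta\cdot THT\eta}d\eta$. If $g\ne0$, the
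Riemann--Lebesgue lemma gives
$\sigma_n(\theta_0)=e^{\ii n\omega_0}Z/(2\ii\sin\omega_0)+o(1)$. If $g=0$, then
$\sigma_n(\theta_0)=\im(e^{\ii n\omega_0}Z)/\sin\omega_0+o(1)$. Since
$|\sin x|+|\sin(x+\omega_0)|\ge\sin\omega_0$, we have in both cases
\[
\limsup|\sigma_n(\theta_0)|\ge|Z|/2.
\]

At $\theta=0$, we use polar coordinates $T\eta=r\nu$. This gives
\[
\sigma_n(0)=\frac1{\det T}\sum_\pm\frac{\pm1}{2\ii}\int_{|\nu|=1}\int_0^\infty
\sqrt n\;h_\pm(r,\nu)\,e^{\ii\sqrt n\,r(\pm1-g\cdot\nu)}\,dr\,d\nu,
\]
where
\[
h_\pm(r,\nu)\eqdef\phi(rT^{-1}\nu)\,\frac{r/\sqrt n}{\sin\omega(r\nu/\sqrt n)}\,
e^{\pm\ii(n\omega(r\nu/\sqrt n)-\sqrt n\,r)}.
\]
These functions vanish outside a fixed bounded range of~$r$, and
$h_\pm(0,\nu)=\phi(0)$. By Section~\ref{sec:homdef}, their first two derivatives
in~$r$ are bounded uniformly in $\nu$ and in large~$n$. Also,
$|\pm1-g\cdot\nu|\ge1-|g|>0$. Two integrations by parts show that the inner
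integral is $\ii\phi(0)/(\pm1-g\cdot\nu)+O(n^{-1/2})$. Altogether,
\[
\frac{|Z|}2\le\frac{2\pi\,\phi(0)}{(1-|g|)\det T}.
\]

Suppose that $H$ is singular. In an orthonormal basis whose second vector is in
the kernel of~$H$, take $T=\operatorname{diag}(t,t^{-2})$. Then $THT=t^2H$ and
$\det T=1/t$. As $t\to0$, the left-hand side tends to~$\frac12$ and the right-hand
side to~$0$. This is a contradiction.
\end{proof}

\subsection{Classification}

\begin{theorem}\label{th:pos}
Consider a homogeneous scheme on~$\Z^d$ whose stencil is not contained in a line.
The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\Gamma(k)=(k+1)(k+2)/2$ for all~$k$.
\item[(ii)] $\lambda^k_j\ge0$ for all $j$ and~$k$.
\item[(iii)] The scheme is~(\ref{e:five}) for some $0<a<1$ and linearly
independent $v,w\in\Z^d$.
\end{enumerate}
In particular, they all fail when the stencil spans a space of dimension at least
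three.
\end{theorem}

\begin{proof}
We have seen that (i) and (ii) are equivalent, and that (iii) implies (ii).
Assume~(ii). It suffices to show that $S$ has exactly four points. Indeed, $S$ is
symmetric and not contained in a line, so it is then $\{\pm v,\pm w\}$, and $\mu$
is an even probability measure on it.

\emph{Reduction to $d=2$.} Choose an integer $2\times d$ matrix~$\Xi$ that is
injective on~$S$ and such that $\Xi S$ spans~$\R^2$. This only requires finitely
many nonzero polynomials in its entries not to vanish. The symbol
$Q(\Xi^{\mathsf T}\theta)$ defines a homogeneous scheme on~$\Z^2$ with
stencil~$\Xi S$. Its fundamental solution is obtained by summing~$\lambda^k$ over
the fibers of~$\Xi$, so it is nonnegative. We may therefore assume that $d=2$, and
use normalized coordinates.

\emph{The group velocity is a covering map.} Let $\Pi$ be the lattice of
the~$\theta$ such that $e^{\ii j\cdot\theta}=1$ for all $j\in S$. We view~$Q$ as a
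function on the torus $\T\eqdef\R^2/\Pi$. From $\Sigma=\Id$ and
$\nabla Q=-\sum\mu_j\,j\sin(j\cdot\theta)$, we get
\begin{equation}\label{e:D}
D\eqdef1-Q^2-|\nabla Q|^2=\sum_j\mu_j
\left[(\cos(j\cdot\theta)-Q)^2+(\sin(j\cdot\theta)+j\cdot\nabla Q)^2\right].
\end{equation}
Where $|Q|<1$, we have $1-|\nabla\omega|^2=D/\sin^2\omega$. Let
$\mathcal U\eqdef\{\theta\in\T:D(\theta)>0\}$. By Lemma~\ref{l:caustic},
$\nabla\omega$ is a local diffeomorphism from~$\mathcal U$ to the open unit disk.

If $|Q(\theta_1)|=1$, the numbers $e^{\ii j\cdot\theta_1}$, $j\in S$, are all equal
to~$1$ or all equal to~$-1$. So there are at most two such points in~$\T$. They
satisfy $Q(\theta_1+\cdot)=\pm Q$, hence $|\nabla\omega|\to1$ near them
by~(\ref{e:cone}). At the other zeros of~$D$, $|\nabla\omega|=1$. Thus
$\nabla\omega$ is a proper map from~$\mathcal U$ to the disk. A proper local
diffeomorphism is a covering map, and the disk is simply connected. So every
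component of~$\mathcal U$ is simply connected.

\emph{The zeros of~$D$.} We call $\nu\in\R^2$ \emph{exact} if $j\cdot\nu=\pm1$ for
all $j\in S$. Such a vector has length~$1$, because $\Sigma=\Id$. Suppose that
$D(\theta)=0$ and $|Q(\theta)|<1$, and let $\nu\eqdef\nabla\omega(\theta)$.
By~(\ref{e:D}), for all $j\in S$,
\[
\cos(j\cdot\theta)=\cos\omega(\theta),\qquad
\sin(j\cdot\theta)=(j\cdot\nu)\sin\omega(\theta).
\]
Hence $\nu$ is exact, and $\theta=\omega(\theta)\,\nu$ in~$\T$.

If there is no exact vector, $\mathcal U$ is a torus with one or two points
removed. It is connected and not simply connected, which is impossible.

Suppose that the only exact vectors are $\pm\nu$. The points where $|Q|=1$ are
then $0$ and~$\pi\nu$. So all the zeros of~$D$ lie on the image in~$\T$ of the
line~$\R\nu$. This image is a closed geodesic, since $2\pi\nu\in\Pi$. Conversely,
$Q(t\nu)=\cos t$ gives $|\nabla Q(t\nu)|\ge|\sin t|$, so $D$ vanishes on this
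geodesic. Thus $\mathcal U$ is an open cylinder, which is impossible too.

So there are two independent exact vectors $\nu$ and~$\nu'$. The equations
$j\cdot\nu=\pm1$ and $j\cdot\nu'=\pm1$ have four solutions. Since $S$ is symmetric
and spans~$\R^2$, it consists of these four points.
\end{proof}

\section{Conclusion}

We have determined the worst-case growth of round-off errors for explicit
energy-conserving two-step schemes, under uniform ellipticity and a strict CFL
condition. The quadratic growth found in~\cite{BCFMMW13} holds in every
one-dimensional medium. In dimension two, it holds for homogeneous schemes, but
an arbitrarily small variation of the velocity can destroy it. From dimension
three on, no homogeneous scheme has it, whatever its stencil or its order of
accuracy. Nonnegativity is a much rarer property: for homogeneous schemes
whose stencil is not contained in a line, it singles out the
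scheme~(\ref{e:five}).

The parts of this work that a mechanized proof would need are the elementary
ones. Theorem~\ref{th:upper} uses only finite sums and a discrete energy of the
kind already formalized in~\cite{BCFMMW13}. Its constant degrades near the CFL
limit. For the string, Lemma~\ref{l:sos} avoids this loss, and it replaces Jacobi
polynomials by linear algebra.

Some questions remain. Our floating-point examples use a source term, and we do
not know whether the same rates are reached from Cauchy data alone. We have not
classified the nonnegative schemes whose stencil lies in a line, nor treated
implicit or dissipative schemes. Finally, it would be useful to know how much
smoothness of the velocity is needed to remove the factor $\sqrt{\log k}$ in
dimension two.

\begin{thebibliography}{99}\small

\bibitem{AG76} R.~Askey and G.~Gasper. Positive Jacobi polynomial sums, II.
\emph{Amer. J. Math.}, 98, 1976.

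\bibitem{Bel26} T.~Bellotti. A Lax convergence theorem and $\ell^p$ stability for
linear explicit vectorial schemes. arXiv:2612.26976, 2026.

\bibitem{Bol09} S.~Boldo. Floats and ropes: a case study for formal numerical
program verification. In \emph{ICALP}, 2009.

\bibitem{BCFMMW13} S.~Boldo, F.~Cl\'ement, J.-C. Filli\^atre, M.~Mayero,
G.~Melquiond, and P.~Weis. Wave equation numerical resolution: a comprehensive
mechanized proof of a C program. \emph{J. Automat. Reason.}, 50, 2013.
arXiv:1112.1795.

\bibitem{BCFMMW14} S.~Boldo, F.~Cl\'ement, J.-C. Filli\^atre, M.~Mayero,
G.~Melquiond, and P.~Weis. Trusting computations: a mechanized proof from partial
differential equations to actual program. \emph{Comput. Math. Appl.}, 68, 2014.
arXiv:1212.6641.

\bibitem{BG17} V.~Borovyk and M.~Goldberg. The Klein--Gordon equation on $\Z^2$
and the quantum harmonic lattice. \emph{J. Math. Pures Appl.}, 107, 2017.

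\bibitem{BTW75} P.~Brenner, V.~Thom\'ee, and L.~B. Wahlbin. \emph{Besov Spaces and
Applications to Difference Methods for Initial Value Problems}. Lecture Notes in
Math. 434, Springer, 1975.

\bibitem{BB83} K.~P. Bube and R.~Burridge. The one-dimensional inverse problem of
reflection seismology. \emph{SIAM Rev.}, 25, 1983.

\bibitem{CGT82} J.~Cheeger, M.~Gromov, and M.~Taylor. Finite propagation speed,
kernel estimates for functions of the Laplace operator, and the geometry of
complete Riemannian manifolds. \emph{J. Differential Geom.}, 17, 1982.

\bibitem{CEP96} H.~Cohn, N.~Elkies, and J.~Propp. Local statistics for random
domino tilings of the Aztec diamond. \emph{Duke Math. J.}, 85, 1996.

\bibitem{CG23} M.~Croci and M.~B. Giles. Effects of round-to-nearest and
stochastic rounding in the numerical solution of the heat equation in low
precision. \emph{IMA J. Numer. Anal.}, 43, 2023. arXiv:2010.16225.

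\bibitem{DOS02} X.~T. Duong, E.~M. Ouhabaz, and A.~Sikora. Plancherel-type
estimates and sharp spectral multipliers. \emph{J. Funct. Anal.}, 196, 2002.

\bibitem{FGPS07} J.-P. Fouque, J.~Garnier, G.~Papanicolaou, and K.~S{\o}lna.
\emph{Wave Propagation and Time Reversal in Randomly Layered Media}. Springer,
2007.

\bibitem{HN59} P.~Hartman and L.~Nirenberg. On spherical image maps whose
Jacobians do not change sign. \emph{Amer. J. Math.}, 81, 1959.

\bibitem{Hen62} P.~Henrici. \emph{Discrete Variable Methods in Ordinary
Differential Equations}. Wiley, 1962.

\bibitem{Hor83} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential
Operators I}. Springer, 1983.

\bibitem{Koo86} T.~H. Koornwinder. A group theoretic interpretation of the last
part of de Branges' proof of the Bieberbach conjecture. \emph{Complex Variables
Theory Appl.}, 6, 1986.

\bibitem{LP10} D.~A. Levin and Y.~Peres. P\'olya's theorem on random walks via
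P\'olya's urn. \emph{Amer. Math. Monthly}, 117, 2010.

\bibitem{DLMF} \emph{NIST Digital Library of Mathematical Functions}, Chapter~10.

\bibitem{RSC17} E.~Randles and L.~Saloff-Coste. Convolution powers of complex
functions on $\Z^d$. \emph{Rev. Mat. Iberoam.}, 33, 2017. arXiv:1507.03501.

\bibitem{Sch98} P.~Schultz. The wave equation on the lattice in two and three
dimensions. \emph{Comm. Pure Appl. Math.}, 51, 1998.

\bibitem{Tho65} V.~Thom\'ee. Stability of difference schemes in the maximum-norm.
\emph{J. Differential Equations}, 1, 1965.

\end{thebibliography}

\end{document}
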